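\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pg}{\mathcal{P}_\gamma}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Limits of Evaluating Restricted Mean Survival Time Predictions without a Censoring Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Predictions of the restricted mean survival time (RMST) up to a horizon $\tau$ are commonly compared with a censoring-weighted squared error, which needs a correct censoring model. We study how close to proper a criterion can be without such a model. We assume only conditionally independent censoring and a probability at least $\gamma\in(0,1)$ that censoring occurs after $\tau$. The resolution of a bounded criterion is the largest error that a prediction can make while scoring as well as the true RMST in expectation. For criteria that score one individual at a time, the optimal resolution is exactly $\tau(1-\sqrt\gamma)/(1+\sqrt\gamma)$. For criteria that score $m$ individuals with the same covariates, with $\gamma$ fixed, it lies between the orders $\tau/(m^2\log m)$ and $\tau(\log\log m)^3/(m^2(\log m)^{1/4})$. By comparison, Kaplan--Meier weights computed within the group do no better than $\tau/m$, and weights with a fixed sum no better than $\tau/m^2$. The lower bound extends to every test based on any number of groups, even when the RMST is known to be the same in all groups and to take one of two given values.

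\section{Introduction}

When a time to event is predicted up to a horizon $\tau$ under quadratic loss, the best prediction is the conditional restricted mean survival time (RMST). Comparing such predictions on right-censored data is difficult, because the loss of a censored individual is unknown. Following \citet{gerds} and \citet{wang}, \citet{cwiling} use a residual sum of squares with inverse probability of censoring weights, called the WRSS. They prove that it is consistent for the mean squared error of any convergent predictor, provided that the conditional censoring distribution is estimated consistently. They point out this dependence on the censoring model as a limitation of their framework.

A predicted survival \emph{curve} can be evaluated without a censoring model, since the censoring distribution factors out of the likelihood \citep[see][]{rindt}. When outcomes are merely missing at random, a predicted mean can also be evaluated without a model, using the squared error of the complete cases. We ask whether some criterion does the same for the RMST and, if not, how close one can come. The criterion need not estimate the mean squared error. It only has to prefer the true RMST to a wrong value.

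Several works are close to this question. \citet{jonkers} build proper scores for predictive distributions from the conditional censoring law. \citet{taggart} show that the unrestricted mean cannot be elicited under censoring at a fixed horizon. Their obstruction does not concern the RMST, which the squared error elicits in that setting. \citet{casalaina} introduced losses that use several observations and gave algebraic obstructions to exact elicitation. \citet{robins} showed that uniform estimation fails when the missingness mechanism depends arbitrarily on continuous covariates. For a treatment effect with $K$ strata and $n$ observations, \citet{zeng} proved a lower bound of order $K/(n\log n)$ on the error. They also showed that the much smaller error $\sqrt K/n+n^{-1/2}$ is attainable when the effect is the same in all strata. We know of no earlier quantitative bound on how close to proper a criterion for the RMST can be.

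In this work, we first solve the problem exactly for individuals with distinct covariates. We then allow the criterion to use $m$ individuals with the same covariates, from which it can learn about their censoring. The smallest error that it can be guaranteed to detect is of order $\tau/m^{2}$ divided by a factor between $(\log m)^{1/4-o(1)}$ and $\log m$. In contrast with the result of \citet{zeng}, the lower bound holds when the target is the same in all strata.

Our proofs use classical tools. The duality between indistinguishable mixtures and polynomials is standard in functional estimation \citep[see][]{wu}. Here the RMST is constant on the support of each mixture, so we must bound the degree of a polynomial of which only the \emph{sign} is prescribed. We use a doubling argument in the spirit of the perceptron lower bound of \citet{beigel}. For the upper bound we use the fact that sign conditions allow rational approximation, an idea exploited by \citet{brs}.

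Section~\ref{sec:not} sets the notations. Section~\ref{sec:one} treats individuals with distinct covariates and Section~\ref{sec:groups} treats groups. The proofs follow the conclusion, in Section~\ref{sec:proofs}.

\section{Notations and assumptions}\label{sec:not}

Let $T^*\ge0$ be the event time and $C\geq0$ the censoring time. We observe $O=(T,\delta)$, where $T=T^*\wedge C$ and $\delta=\ind{T^*\le C}$. The horizon $\tau>0$ and a number $\gamma\in(0,1)$ are fixed. We write $\Pg$ for the set of laws of $O$ obtained when
\begin{equation}\label{eq:model}
T^*\text{ and }C\text{ are independent}\qquad\text{and}\qquad \Prob(C>\tau)\ge\gamma .
\end{equation}
The RMST $\mu(P)=\E[T^*\wedge\tau]$ is determined by $P\in\Pg$. When there is a covariate $Z\in\mathbb R^p$, we assume \eqref{eq:model} conditionally on $Z$ and nothing else. An observation is \emph{lost} if $\delta=0$ and $T<\tau$, and \emph{complete} otherwise. The constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend on $\gamma$ only.

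A \emph{criterion of order $m$} is a function $s(v,O_1,\dots,O_m)$ of a prediction $v\in[0,\tau]$ and of $m$ observations, bounded and measurable for each $v$. Let $\bar s(v,P)$ be its expectation when the observations are i.i.d.\ with law $P$. Lower scores are better. The \emph{resolution} of $s$ and the optimal resolution are
\[
\rho(s)=\sup\big\{|v-\mu(P)|:\ v\in[0,\tau],\ P\in\Pg,\ \bar s(v,P)\le\bar s(\mu(P),P)\big\},
\qquad \rho_m=\inf_{s\text{ of order }m}\rho(s).
\]
Thus $s$ is strictly proper if and only if $\rho(s)=0$.

We also consider arbitrary, possibly randomised, tests between two predictions, one of which is known to be the true RMST. The \emph{risk} of a test is the sum of its two worst-case error probabilities. Guessing has risk $1$.

\section{Individuals with distinct covariates}\label{sec:one}

With a continuous covariate, no two individuals need share a censoring distribution. This case has an exact answer in terms of the odds $\Omega(v)=v/(\tau-v)$.

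\begin{thm}\label{thm:one}
\begin{enumerate}
\item[(i)] We have $\displaystyle\rho_1=\tau\,\frac{1-\sqrt\gamma}{1+\sqrt\gamma}$.
\item[(ii)] Let $Z$ have a given law without atoms and let $\mu_0,\mu_1$ be fixed measurable predictors with values in $(0,\tau)$. Consider testing which of them is the conditional RMST from $n$ i.i.d.\ copies of $(O,Z)$. If
\begin{equation}\label{eq:odds}
\gamma\le\frac{\Omega(\mu_0(Z))}{\Omega(\mu_1(Z))}\le\frac1\gamma\quad\text{almost surely},
\end{equation}
then every test has risk at least $1$, for every $n$. Otherwise, there are tests whose risk tends to $0$ exponentially in $n$.
\end{enumerate}
\end{thm}

For instance, $\rho_1\approx0.17\,\tau$ when $\gamma=1/2$. The upper bounds in both parts use only the complete observations. The tests in (ii) may use the whole sample in any way, so the lower bound covers the WRSS with any censoring estimator fitted to that sample. It is a worst-case statement, and is compatible with consistency at a fixed law.

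\section{Groups of individuals with the same covariates}\label{sec:groups}

Suppose now that the data consist of groups of $m$ individuals with a common law in $\Pg$, such as the strata of a discrete covariate. Averaging a criterion over many groups removes its variance, but does not change which prediction it prefers in expectation.

\subsection{Weighted residual sums of squares}

The first candidate is the WRSS $m^{-1}\sum_j\hat\omega_j(T_j\wedge\tau-v)^2$ of \citet{cwiling}, with
\[
\hat\omega_j=\frac{\ind{T_j\le\tau}\delta_j}{1-\hat G(T_j-)}+\frac{\ind{T_j>\tau}}{1-\hat G(\tau)},
\]
where $\hat G$ is the Kaplan--Meier estimator of the censoring distribution function in the group and $0/0=0$. One may also try other weights. We call a criterion \emph{normalised} if $\bar s(v,P)=v^2-2v\,g(P)+g_0(P)$ for some $g$ and $g_0$. This covers bounded weights of any sign that sum to $m$, as well as least squares on pseudo-observations. The following elementary bounds serve as benchmarks. The first reflects the known bias of Kaplan--Meier integrals \citep[see][]{stute}.

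\begin{prop}\label{prop:wrss}
The WRSS with Kaplan--Meier weights has resolution at least $(1-\gamma)\tau/(16m)$. Every normalised criterion of order $m$ satisfies $\rho(s)\gtrsim\tau/m^2$.
\end{prop}

\subsection{A lower bound for all criteria and all tests}

A general criterion may give very different importance to different laws $P$, so Proposition~\ref{prop:wrss} says nothing about it. To state a bound that also covers all tests, consider $K$ independent groups, where group $k$ consists of $m$ i.i.d.\ observations with law $P_k\in\Pg$. Let $H_v$ be the hypothesis $\mu(P_1)=\dots=\mu(P_K)=v$.

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item[(i)] For every $m\ge1$,
\[
\rho_m\gtrsim\frac{\tau}{m^2\log(em)} .
\]
\item[(ii)] Let $m,K\ge1$ and $\ell=\min\{m,\log(eK)\}$. There are $a<b$ in $(0,\tau)$ with
\[
b-a\gtrsim\frac{\tau}{m\,\ell\log(e\ell)}
\]
such that every test between $H_a$ and $H_b$ has risk at least $1-1/(2K)$.
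\end{enumerate}
\end{thm}

\begin{rk}
Since $\ell\le m$, the gap in (ii) never falls below the order in (i), however many groups are observed. For $m\ge\log(eK)$ and $K$ large, the bound has order $\tau K/(n\log K\log\log K)$, where $n=Km$. This is far above $\tau n^{-1/2}$ when, for example, $K=m^2$.
\end{rk}

\subsection{A criterion with resolution below $m^{-2}$}

In view of Proposition~\ref{prop:wrss}, one might expect the logarithm in Theorem~\ref{thm:lower}(i) to be removable. The next result shows that it is not. Let
\[
\varepsilon_m=\frac{(\log\log(16m))^3}{m^2\,(\log(16m))^{1/4}} .
\]

\begin{thm}\label{thm:upper}
For every $m\ge1$ there are bounded statistics $\hat A,\hat B$ of $m$ observations, depending on $\gamma$ and $\tau$, such that the criterion $s=\hat Bv^2-2\hat Av$ satisfies $\rho(s)\lesssim\tau\varepsilon_m$. Hence
\[
\frac{\tau}{m^2\log(em)}\ \lesssim\ \rho_m\ \lesssim\ \tau\varepsilon_m .
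\]
Moreover, if $b-a$ exceeds a sufficiently large constant multiple of $\tau\varepsilon_m$, the test between $H_a$ and $H_b$ that selects the lower total score has risk tending to $0$ as $K\to\infty$ with $m$ fixed.
\end{thm}

\begin{rk}
The logarithms in the two theorems have the same source. The proportion at risk passes through about $\log m$ dyadic scales between $1$ and $m^{-2}$, and these scales share a cumulative censoring hazard of at most $\log(1/\gamma)$. The lower bound needs room for censoring at every scale. The upper bound uses the fact that the average scale contains little of it.
\end{rk}

\section{Conclusion}

The censoring model behind the WRSS cannot be dispensed with by changing the criterion. With a continuous covariate and no restriction beyond \eqref{eq:model}, the true RMST cannot be uniformly distinguished from a predictor whose odds are within a factor $1/\gamma$ of its own. With groups of size $m$, the exponent $1$ that limits Kaplan--Meier weighting can be raised to $2$, and no further.

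We have not determined the power of $\log m$ in $\rho_m$, and we give no upper bound matching Theorem~\ref{thm:lower}(ii) at finite $K$. The laws used for Theorem~\ref{thm:lower} have many close censoring times and a small probability of surviving to $\tau$, so better rates may hold in classes that exclude them. Finally, the constants in Theorem~\ref{thm:upper} are very large. Its criterion locates the limit and is not intended for applications.

\section{Technical proofs}\label{sec:proofs}

By scaling, we take $\tau=1$ throughout.

\subsection{Proofs for Section~\ref{sec:one}}

Let $\phi(b)=\gamma b/(1-b+\gamma b)$, so that $\Omega(\phi(b))=\gamma\,\Omega(b)$. The function $b-\phi(b)$ attains its maximum $(1-\sqrt\gamma)/(1+\sqrt\gamma)$ at $b=1/(1+\sqrt\gamma)$. The next lemma is a bound for selection with bounded probabilities, of the kind considered by \citet{aronow}.

\begin{lemma}\label{lem:cc}
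Let $P\in\Pg$, $\mu=\mu(P)$ and $\Delta(v)=\E[\ind{O\text{ complete}}(T\wedge1-v)]$. Then $\Delta(\mu)\le0$, and $\Delta(v)\ge\gamma\mu(1-v)-v(1-\mu)$ for $v\in[0,1]$. In particular, $\mu_c=\E[T\wedge1\mid O\text{ complete}]$ lies in $[\phi(\mu),\mu]$.
\end{lemma}

\begin{proof}
Let $Y=T^*\wedge1$ and $w(y)=\Prob(C\ge y)$, so that $\Delta(v)=\E[(Y-v)w(Y)]$. Since $w$ is nonincreasing, $\Delta(\mu)=\E[(Y-\mu)(w(Y)-w(\mu))]\le0$. For $y\in[0,1]$ we have $\gamma\le w(y)\le1$, and so by concavity in $y$,
\[
(y-v)w(y)\ge\min\{y-v,\gamma(y-v)\}\ge\gamma y(1-v)-v(1-y).
\]
Taking expectations gives the second bound, whose right side vanishes at $v=\phi(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For $0<t<v<1$, let $P[v,t,c,g]$ be the law of $O$ when $T^*\in\{t,2\}$ has RMST $v$, and independently $C=c<1$ with probability $g$ and $C=3$ otherwise. It belongs to $\Pg$ if $g\le1-\gamma$. With $\pi=(v-t)/(1-t)$, its masses at $(t,1)$, $(c,0)$ and $(2,1)$ are
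\begin{equation}\label{eq:masses}
\big((1-g)(1-\pi),\ g,\ (1-g)\pi\big)\ \text{ if }c<t,
\qquad
\big(1-\pi,\ g\pi,\ (1-g)\pi\big)\ \text{ if }c>t .
\end{equation}

\emph{Upper bound in (i).} For $\lambda>0$, let $s(v,O)=\ind{O\text{ complete}}\int_0^v(t-T\wedge1)e^{-\lambda t}dt$. For $a<b$, the difference $\bar s(b,P)-\bar s(a,P)$ has the sign of $\bar t-\mu_c$, where $\bar t\in(a,a+1/\lambda)$ is the mean of $[a,b]$ under the weight $e^{-\lambda t}$. If $\mu(P)=a$, it is positive by Lemma~\ref{lem:cc}. If $\mu(P)=b$, it is negative unless $a+1/\lambda>\phi(b)$. Hence $\rho(s)\le\max_b\{b-\phi(b)\}+1/\lambda$, and we let $\lambda\to\infty$.

\emph{Lower bound in (i).} Let $\phi(b)<a<b<1$ and suppose that $\rho(s)<b-a$. Then $\psi=s(a,\cdot)-s(b,\cdot)$ has negative mean when $\mu(P)=a$ and positive mean when $\mu(P)=b$. Applying this to \eqref{eq:masses} with $g=0$ gives $\psi(t,1)<0<\psi(2,1)$ for all $t\in(0,a)$.

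Choose $t\in(0,a)$ so small that $a'=(a-t)/(1-t)$ and $b'=(b-t)/(1-t)$ satisfy $\phi(b')<a'$. As $\psi$ is bounded, there is a strictly increasing positive sequence $t_j\to t$ with $\psi(t_j,1)\to\psi_0\le0$. Take $c_j\in(t_{j-1},t_j)$ and $g=b'(1-\gamma)$. The mean of $\psi$ under $P[b,t_{j-1},c_j,1-\gamma]$ minus its mean under $P[a,t_j,c_j,g]$ is positive. The difference of the censored masses tends to $0$, so by \eqref{eq:masses} this positive quantity tends to
\[
\{\psi(2,1)-\psi_0\}\{\gamma b'-(1-g)a'\}=\{\psi(2,1)-\psi_0\}(1-g)\{\phi(b')-a'\}<0 .
\]
This is a contradiction. Taking the supremum over $a$ and $b$ proves (i).

\emph{Proof of (ii).} If \eqref{eq:odds} fails, we may suppose by symmetry that $\mathcal E=\{z:\mu_0(z)<\phi(\mu_1(z))\}$ has positive probability. Consider the bounded variable
\[
\ind{Z\in \mathcal E}\,\ind{O\text{ complete}}\,(T\wedge1-\mu_0(Z)).
\]
By Lemma~\ref{lem:cc}, its mean is at most $0$ when $\mu_0$ is true. When $\mu_1$ is true, its mean is at least $\E[\ind{Z\in \mathcal E}\{\gamma\mu_1(1-\mu_0)-\mu_0(1-\mu_1)\}(Z)]>0$. Hoeffding's inequality gives the test.

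Suppose now that \eqref{eq:odds} holds, and fix an integer $J$. Given $z$, let $a\le b$ be the two predictions and $\gamma'=\Omega(a)/\Omega(b)\in[\gamma,1]$. Let $t_0<c_1<t_1<\dots<c_J<t_J$ divide $(0,a/J)$ into equal parts. For $1\le j\le J$, assign to the smaller and the larger prediction the respective conditional laws
\[
P[a,t_j,c_j,b(1-\gamma')]\qquad\text{and}\qquad P[b,t_{j-1},c_j,1-\gamma'] .
\]
Replacing $\pi$ by $v$ in \eqref{eq:masses} changes each law by at most $1/J$ in total variation. After this replacement, both vectors of masses equal $(1-b,\ b(1-\gamma'),\ b\gamma')$, because $1-b(1-\gamma')=(1-b)/(1-a)$. The averages over $j$ then differ only at $t_0$ and $t_J$. The averages of the original laws are therefore within $3/J$ of each other.

As in the argument of \citet{robins}, partition the covariate space into $N$ cells of equal probability, and draw $j$ uniformly and independently for each cell. This defines a prior on each hypothesis. Given covariates in distinct cells, the observations are independent and follow the averaged laws. The two mixtures are thus within $n^2/N+3n/J$ in total variation. Letting $N,J\to\infty$ shows that every test has risk at least $1$.
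\end{proof}

\subsection{Proofs of the lower bounds of Section~\ref{sec:groups}}

We use Markov's inequality for polynomials: if $q$ has degree at most $D$, then $\sup|q'|\le(2D^2/\sigma)\sup|q|$ on any interval of length $\sigma$ \citep[see][]{devore}. Fix $\kappa\in(0,1/4]$, depending on $\gamma$ only, such that $(1+\kappa)(1+4\kappa)\le1/\gamma$.

\begin{lemma}\label{lem:real}
Let $P$ have mass $x>0$ at $(2,1)$ and its remaining mass on finitely many points $(t,\delta)$ with distinct times in $(0,1)$. Let
\[
V(P)=\prod_{c}\Big(1+\frac{P(c,0)}{P(T>c)}\Big).
\]
Then $P$ is the law of $O$ for an independent pair $(T^*,C)$ such that $T^*$ is supported by the event times of $P$, $\Prob(C>1)=1/V(P)$ and $\Prob(T^*=2)=xV(P)$.
\end{lemma}

\begin{proof}
Give $T^*$ and $C$ the discrete hazards $P(t,1)/P(T\ge t)$ and $P(t,0)/P(T\ge t)$, and put the remaining mass of $C$ at $3$. The observed law has the same cause-specific hazards as $P$, so it equals $P$. The product formula gives $\Prob(C>1)=1/V(P)$, and $x=\Prob(T^*=2)\Prob(C>1)$.
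\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wrss}]
Let $T^*=2$ with probability $\pi=1/(2m)$ and $T^*=1/2$ otherwise. Let $C=3$ with probability $\gamma$ and $C=3/4$ otherwise. If $N$ individuals have $T^*=2$, their total weight is $N$, unless they are all censored, in which case it is $0$. The expected WRSS is therefore $(1-\pi)(1/2-v)^2+(\pi-\Delta)(1-v)^2$, where
\[
\Delta=m^{-1}\E[N(1-\gamma)^N]=\pi(1-\gamma)(1-\gamma\pi)^{m-1}\ge\frac{1-\gamma}{4m}.
\]
Its minimiser is at distance $\Delta(1-\pi)/(2-2\Delta)\ge\Delta/4$ from the RMST $(1+\pi)/2$.

Now let $s$ be normalised. We may suppose that $\rho(s)<1/4$. Let $x=1/(32m^2)$ and let $w>0$ be small. For $y\in[0,1/2]$, let $P_y$ have masses $\kappa x$, $y$ and $x$ at $(1/4+w/2,0)$, $(1/4+w,1)$ and $(2,1)$, and the rest at $(1/4,1)$. By Lemma~\ref{lem:real}, $P_y\in\Pg$, and $\mu(P_y)\in[1/4,3/4]$ is within $w$ of $1/4+3x/4+3\kappa x^2/(4(x+y))$. The minimiser of $\bar s(\cdot,P_y)$ on $[0,1]$ is within $\rho(s)$ of $\mu(P_y)$, so it is interior and equals $g(P_y)$.

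As $2g(P)=1+\bar s(0,P)-\bar s(1,P)$, the function $q(y)=g(P_y)-1/4-3x/4$ is a polynomial of degree at most $m$. With $\rho'=\rho(s)+w$, Markov's inequality gives
\[
\tfrac38\kappa x-2\rho'\le q(0)-q(x)\le4m^2x\sup_{[0,1/2]}|q|\le\tfrac18\big(\tfrac34\kappa x+\rho'\big).
\]
Hence $\rho'\ge\kappa x/8$, and we let $w\to0$.
\end{proof}

We turn to Theorem~\ref{thm:lower}. Fix an integer $1\le D\le m$ and let $\sigma=D/(24m)$. Let $\Delta_D=0$ if $D=m$, and $\Delta_D=2^{-D}$ otherwise.

\begin{lemma}\label{lem:markov}
Let $f(P)=\int\psi\,dP^{\otimes m}$ with $|\psi|\le1$. For probability measures $P,Q_0,Q_1$, let
\[
g(\alpha,\beta)=f\big(P+\alpha(Q_0-P)+\beta(Q_1-P)\big),\qquad M=\max_{[0,\sigma]^2}|g| .
\]
If $\alpha,\beta\in\mathbb R$ satisfy $|\alpha|+|\beta|\le\sigma/(6D^2)$, then $|g(\alpha,\beta)-g(0,0)|\le M/2+2\Delta_D$.
\end{lemma}

\begin{proof}
Expand the tensor power. On $[-\sigma,\sigma]^2$, the homogeneous part of degree $i$ of $g$ is bounded by $\binom mi(4\sigma)^i\le(eD/(6i))^i$, which is at most $2^{-i}$ for $i>D$. The Taylor polynomial $q$ of total degree $D$ is thus within $\Delta_D$ of $g$ on that square. Iterating Markov's inequality on $[0,\sigma]^2$ gives
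\[
|\partial_\alpha^i\partial_\beta^jq(0,0)|\le(2D^2/\sigma)^{i+j}(M+\Delta_D).
\]
By Taylor's formula, $|q(\alpha,\beta)-q(0,0)|\le(e^{1/3}-1)(M+\Delta_D)\le(M+\Delta_D)/2$. Since $q(0,0)=g(0,0)$, the claim follows.
\end{proof}

We now construct the laws. Let
\[
\eta=\frac{\eta_0}{\log(eD)},\qquad x=\frac{\eta\sigma}{36D^2},\qquad a=(1+2\kappa)x,\qquad b=(1+4\kappa)x .
\]
We choose $\eta_0\in(0,1]$, depending on $\gamma$ only, so small that for every $D$,
\begin{equation}\label{eq:eta}
\eta\log(1+24D\sigma/x)=\eta\log(1+864D^3/\eta)\le\log(1+\kappa).
\end{equation}
This is possible because the middle term is at most $\eta\log(865/\eta)+3\eta_0$. Note that
\begin{equation}\label{eq:gap}
b-a\asymp\frac1{mD\log(eD)} .
\end{equation}
Fix times $0<t_0<c_1<t_1<c_2<\dots<\kappa x$. Let $E_j$, $L_j$ and $X$ be the point masses at $(t_j,1)$, $(c_j,0)$ and $(2,1)$. Let $\mathcal X_j$ consist of $(2,1)$ and the points with index at most $j$. Define the compact sets $\mathcal D_0=\{E_0\}$ and
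\[
\mathcal D_j=\Big\{(1-\alpha-\beta)P+\alpha E_j+\beta\,\frac{E_j+\eta L_j}{1+\eta}\ :\ P\in\mathcal D_{j-1},\ \alpha,\beta\in[0,\sigma]\Big\},
\]
and write $\Pi P=(1-x)P+xX$. In these sets, every censored mass is followed by a larger event mass, which keeps the cumulative censoring hazard small. A censored mass alone changes the RMST substantially, although it is a linear combination of the two permitted directions. The next lemma exploits this.

\begin{lemma}\label{lem:double}
Let $f(P)=\int\psi\,dP^{\otimes m}$ with $|\psi|\le1$, and $M_j=\max_{P\in\mathcal D_j}|f(\Pi P)|$. Let $j\ge1$, and suppose that $D=m$ or $j\le D$. Then there are $P^a,P^b\in\Pg$, supported on $\mathcal X_j$ and with RMST $a$ and $b$ respectively, such that
\[
M_{j-1}+\min\{-f(P^a),f(P^b)\}\le M_j/2+2\Delta_D .
\]
\end{lemma}

\begin{proof}
Let $P\in\mathcal D_{j-1}$ attain $M_{j-1}$. For $0\le y\le y^*=4\kappa x/(1-x)$, let $P_y=\Pi((1-y)P+yL_j)$. By construction, $P_y(c_i,0)\le\eta P_y(t_i,1)$ for $1\le i<j$. Put $h_i=x+\sum_{l=i}^{j-1}P_y(t_l,1)$, so that $h_i\le P_y(T>c_i)$ and $h_j=x$. The hypothesis on $j$ gives $h_1-x\le\min\{1,2j\sigma\}\le24D\sigma$. By \eqref{eq:eta},
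\[
\sum_{i=1}^{j-1}\frac{P_y(c_i,0)}{P_y(T>c_i)}\le\eta\sum_{i=1}^{j-1}\frac{h_i-h_{i+1}}{h_i}\le\eta\log\frac{h_1}x\le\log(1+\kappa).
\]
Consequently,
\[
1\le\frac{V(P_y)}{1+(1-x)y/x}\le1+\kappa .
\]
By Lemma~\ref{lem:real} and the choice of $\kappa$, we have $P_y\in\Pg$ and $xV(P_y)\le\mu(P_y)\le xV(P_y)+\kappa x$. Thus $\mu(P_0)\le a$ and $\mu(P_{y^*})\ge b$. By continuity, the family $(P_y)$ contains laws $P^a$ and $P^b$ with RMST exactly $a$ and $b$.

The map $f\circ\Pi$ is also the integral of a function bounded by $1$: replace each argument of $\psi$ by $(2,1)$ with probability $x$, independently, and average. Apply Lemma~\ref{lem:markov} to it with $Q_0=E_j$ and $Q_1=(E_j+\eta L_j)/(1+\eta)$, so that $M\le M_j$. The law $(1-y)P+yL_j$ corresponds to $\alpha=-y/\eta$ and $\beta=(1+\eta)y/\eta$. As $y^*\le2x$, we have $|\alpha|+|\beta|\le6x/\eta=\sigma/(6D^2)$. Hence
\[
|f(P_y)-f(\Pi P)|\le M_j/2+2\Delta_D\qquad\text{for }0\le y\le y^* .
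\]
Take $P_y=P^a$ if $f(\Pi P)=M_{j-1}$, and $P_y=P^b$ if $f(\Pi P)=-M_{j-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Take $D=m$ and suppose that $\rho(s)<b-a$. Let $\psi$ be a positive multiple of $s(a,\cdot)-s(b,\cdot)$ with $|\psi|\le1$. Then $f(P)<0$ when $\mu(P)=a$, and $f(P)>0$ when $\mu(P)=b$. Lemma~\ref{lem:double} gives $M_j>2M_{j-1}$ for all $j\ge1$. Thus $M_1>0$ and $M_j\to\infty$, which contradicts $M_j\le1$. The claim follows from \eqref{eq:gap}.

(ii) Let $\epsilon=1/(4K^2)$, $J=\lceil\log_2(4/\epsilon)\rceil$ and $D=\min\{m,J\}$. Then $D\asymp\ell$ and $\Delta_D\le\epsilon/4$. For $v\in\{a,b\}$, let $\mathcal C_v$ be the convex hull of the laws $P^{\otimes m}$, where $P\in\Pg$ is supported on $\mathcal X_J$ and $\mu(P)=v$.

Suppose that $\mathcal C_a$ and $\mathcal C_b$ are at total variation distance at least $2\epsilon$. By separation in finite dimension, there is a function bounded by $1$ whose smallest mean over $\mathcal C_b$ exceeds its largest mean over $\mathcal C_a$ by at least $4\epsilon$. Subtract the midpoint of these two values and divide by $2$. We obtain $|\psi|\le1$ with mean at most $-\epsilon$ on $\mathcal C_a$ and at least $\epsilon$ on $\mathcal C_b$. Lemma~\ref{lem:double} gives $M_j\ge2M_{j-1}+\epsilon$ for $j\le J$. Then $M_J\ge(2^J-1)\epsilon>1$, which is impossible.

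There are therefore two mixtures, one in $\mathcal C_a$ and one in $\mathcal C_b$, at distance less than $2\epsilon$. Drawing $P_1,\dots,P_K$ independently from their mixing distributions gives priors on $H_a$ and $H_b$. The resulting laws of the data are within $2K\epsilon=1/(2K)$ of each other. Together with \eqref{eq:gap}, this proves (ii).
\end{proof}

\subsection{Proof of the upper bound of Section~\ref{sec:groups}}

We first express the RMST on the scale of the proportion at risk. Attach an independent uniform variable to each observation. Order the observations by $T\wedge1$, place complete observations before lost ones at equal times, and break the remaining ties with the uniform variables. The \emph{level} $U$ of an observation is the conditional probability that an independent copy comes later. It is uniform on $[0,1]$. Levels are not observed, but almost surely $U_1<U_0$ exactly when $O_1$ comes later than $O_0$. Define the $[0,1]$-valued functions
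\[
\theta(u)=\Prob(O\text{ lost}\mid U=u),\qquad \chi(u)=\E[(T\wedge1)\ind{O\text{ complete}}\mid U=u],
\]
and let $\Gamma=\log(1/\gamma)$.

\begin{lemma}\label{lem:level}
For $P\in\Pg$, we have $\int_0^1\theta(u)u^{-1}du\le\Gamma$ and
\[
\mu(P)=\int_0^1\chi(u)\exp\Big(\int_u^1\frac{\theta(v)}v\,dv\Big)du .
\]
\end{lemma}

\begin{proof}
Lost observations have sub-distribution $\Prob(T^*>c)\Prob(C\in dc)$ on $[0,1)$. Outside the atoms of $T$, their level is $h(c)=\Prob(T^*>c)\Prob(C>c)$, so the continuous part contributes $\Prob(C\in dc)/\Prob(C>c)$ to $\int\theta(v)v^{-1}dv$. An atom of mass $y>0$ at $c$ fills the levels $(h(c),h(c)+y)$ and contributes
\[
\log\frac{h(c)+y}{h(c)}=\log\frac{\Prob(C\ge c)}{\Prob(C>c)} .
\]
These are the increments of $-\log\Prob(C>c)$ on the set where $c<1$ and $\Prob(T^*>c)>0$, which proves the first claim. For a complete observation with $T\wedge1=t$, the lost observations of higher level are those censored strictly before $t$. The exponential therefore equals $1/\Prob(C\ge t)$, and the formula is the usual inverse probability weighting identity.
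\end{proof}

We say that $A(P,u)$ is a \emph{moment of degree at most $k$} if there is a bounded measurable $\psi$, not depending on $P$, such that
\[
\E[\psi(O_0,\dots,O_k)\mid O_0]=A(P,U_0)\qquad\text{for all }P\in\Pg .
\]
Here the observations include their uniform variables. The function $u$ has degree $1$. Products of moments are obtained from disjoint sets of observations $O_i$, $i\geq1$. If $A$ has degree $k$ and $g\in\{1,\theta,\chi\}$, then $\int_0^ugA$ and $\int_0^1gA$ have degree $k+1$. For example, $\int_0^u\theta A$ corresponds to
\[
\ind{O_1\text{ is lost and later than }O_0}\,\psi(O_1,\dots,O_{k+1}).
\]

A \emph{fraction of degree at most $k$} is a ratio $A(P,u)/B(P)$, where $A$ is a moment of degree at most $k$, $B$ is the mean of a bounded function of $k$ observations, and $\inf_{\Pg}B>0$. The denominator may not depend on $u$. Degrees of fractions obey the following upper bounds.
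\begin{itemize}
\item Sums and products add the degrees, and the integrations above add one.
\item Applying a polynomial of degree $j$ multiplies the degree by $j$.
\item Integrating over $[0,1]$ gives a ratio of two means. If such a ratio has a positive lower bound on $\Pg$, its reciprocal is a fraction of the same degree.
\end{itemize}
Our aim is to approximate $1/u$ by a fraction.

We use the Fej\'er polynomials $q_k(u)=\{1-\mathrm{Ch}_k(1-2u)\}/(2k^2u)$, where $\mathrm{Ch}_k$ is the Chebyshev polynomial. They have degree $k-1$, and $q_k(\sin^2t)=\sin^2(kt)/(k\sin t)^2$. They satisfy
\begin{equation}\label{eq:fejer}
\max\{0,1-k^2u\}\le q_k(u)\le\min\Big\{1,\frac1{k^2u}\Big\}\ \text{ on }[0,1],\qquad |q_k(u)|\le(4u)^k\ \text{ for }u\ge1 .
\end{equation}
The bound $1-k^2u$ follows from Markov's inequality applied to $q_k-1/2$. The upper bound on $[0,1]$ gives $\int_0^1q_k^2\le2/k^2$.

Let $R$ be an even integer, larger than a constant depending on $\gamma$, and set
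\[
n=16^R,\qquad d=Rn,\qquad\Gamma_1=1+3\Gamma,\qquad u_0=\frac{2^{12}\Gamma_1}{Rd^2}.
\]
A bounded polynomial of degree $d$ in $u$ hardly varies on $[0,u_0]$. The next lemma shows that a bounded fraction of comparable degree can nevertheless follow the censored mass in this interval. This is where the logarithm is gained.

\begin{lemma}\label{lem:clock}
There is a fraction $\xi$ of degree at most $4d$ with the following properties for every $P\in\Pg$. It is absolutely continuous and nondecreasing in $u$, with $\xi(0)=0$ and $\xi(1)\le1$, and $\xi'\ge\theta/(36u_0)$ almost everywhere on $[0,u_0]$.
\end{lemma}

\begin{proof}
For $1\le j\le R$, let
\[
w_j=4^jq_{2^j}^2,\qquad\beta_j=\frac1R+\int_0^1\theta w_j,\qquad\xi_j(u)=\frac1{\beta_j}\int_0^u\theta w_j\ \in[0,1].
\]
By \eqref{eq:fejer}, $\sum_jw_j(u)\le\sum_j\min\{4^j,4^{-j}u^{-2}\}\le3/u$. Lemma~\ref{lem:level} then gives $\sum_j\beta_j\le\Gamma_1$. Since $\xi_j$ is a fraction of degree at most $2^{j+1}$, the product
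\[
W_0(u)=\prod_{j=1}^Rq_{n/2^j}(\xi_j(u))\ \in[0,1]
\]
is a fraction of degree at most $2d$. From $\xi_j(u)\le R4^ju$ we get $W_0(u)\ge1-d^2u$.

Let $\Theta(u)=\int_0^u\theta$ and $u_1=4^{-R}/2$. On $[0,u_1]$ we have $w_j\ge4^{j-1}$, and hence $\xi_j\ge4^{j-1}\Theta/\beta_j$. By \eqref{eq:fejer} and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
W_0(u)\le\prod_{j=1}^R\frac{4\beta_j}{n^2\Theta(u)}\le\Big(\frac{4\Gamma_1}{Rn^2\Theta(u)}\Big)^R\qquad\text{for }u\le u_1 .
\end{equation}
Put $y_0=2R^2u_0=2^{13}\Gamma_1/(Rn^2)$ and
\[
W(u)=W_0(u)\;q_{R/2}\big(\Theta(u)/y_0\big)^2\,(1-u)^n\ \ge0 .
\]
We bound $\int\theta W$ on three regions.
\begin{itemize}
\item The region $\Theta\le y_0$ contributes at most $y_0\int_0^1q_{R/2}^2\le8y_0/R^2=16u_0$, by a change of variable.
\item If $\Theta>y_0$ and $u\le u_1$, then \eqref{eq:fejer} and \eqref{eq:amgm} give $W\le\{16\Gamma_1/(Rn^2y_0)\}^R=2^{-9R}$.
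\item If $\Theta>y_0$ and $u>u_1$, then $W\le(4/y_0)^Re^{-nu_1}=\exp\{O(R^2)-4^R/2\}$.
\end{itemize}
As $u_0\asymp R^{-3}2^{-8R}$, we obtain $\int_0^1\theta W\le18u_0$ for large $R$. For $u\le u_0$ we have $\Theta(u)/y_0\le1/(2R^2)$, so that
\[
W(u)\ge(1-d^2u_0)(7/8)^2(1-nu_0)\ge1/2
\]
for large $R$. Take $\xi(u)=(18u_0)^{-1}\int_0^u\theta W$. Its degree is at most $2d+R+n+1\le4d$.
\end{proof}

\begin{lemma}\label{lem:recip}
For every $m\ge1$ there is a fraction $r_m$ of degree at most $m$ such that, for every $P\in\Pg$,
\[
\int_0^1\theta(u)\,|1-ur_m(u)|\,du\lesssim\varepsilon_m,\qquad\text{and}\qquad\theta(u)|r_m(u)|\le\frac{3\theta(u)}u\ \text{ almost everywhere}.
\]
\end{lemma}

\begin{proof}
For $m$ below a constant, take $r_m=0$. Otherwise, we construct a fraction for each large even $R$ and choose $R$ at the end. Let $N=\lfloor R^{1/4}\rfloor$ and $\lambda=u_0/N$.

\emph{Step 1: smoothed quantiles of $\xi$.} For $0\le i<N$, there is a polynomial $\zeta_i:[0,1]\to[0,1]$ of degree $O(N\log R)$ with
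\[
\zeta_i\ge1-R^{-2}\ \text{ on }[0,i/N],\qquad\zeta_i\le R^{-2}\ \text{ on }[(i+1)/N,1].
\]
The construction is standard \citep[see][]{diakonikolas}. By Jackson's theorem, an $N$-Lipschitz function on $[0,1]$ is within $1/5$ of a polynomial of degree $O(N)$ \citep[see][]{devore}. Apply it to the piecewise linear function equal to $4/5$ and $1/5$ on the two intervals. Then compose with $y\mapsto\Prob(\mathrm{Bin}(k,y)\ge k/2)$ for a suitable $k=O(\log R)$, and use Hoeffding's inequality.

Set $\zeta_{-1}=0$, and $\zeta_i=1$ for $i\ge N$. For $i\ge0$, define
\[
v_i=\max\{u\in[0,1]:\xi(u)\le i/N\},\qquad h_i=\lambda+\int_0^1\zeta_i(\xi(v))\,q_d(v)^2\,dv .
\]
We have $R^{-2}\int_0^1q_d^2\le\lambda$, and $q_d\ge1-O(1/R)$ on $[0,u_0]$. Therefore
\begin{equation}\label{eq:h}
\lambda\le h_i\le v_{i+1}+2\lambda,\qquad h_i\ge(1-O(1/R))\min\{v_i,u_0\}.
\end{equation}

\emph{Step 2: levels below $u_0$.} Let
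\[
\tilde r(u)=\sum_{i=0}^N\frac{\zeta_i(\xi(u))-\zeta_{i-1}(\xi(u))}{h_{i+1}} .
\]
Each term is a fraction of degree $O(dN\log R)$, so $\tilde r$ has degree $O(d\sqrt R\log R)$. Suppose that $l/N\le\xi(u)\le(l+1)/N$ with $0\le l<N$. Then $\zeta_i(\xi(u))$ is within $R^{-2}$ of $0$ for $i<l$, and of $1$ for $i>l$. Hence $\tilde r(u)$ is within $N/(R^2\lambda)$ of a convex combination of $1/h_{l+1}$ and $1/h_{l+2}$. In particular, $|\tilde r|\le2/\lambda$ everywhere.

Let $I_l=(v_l,v_{l+1}]\cap[0,u_0]$ for $0\le l<N$. By Lemma~\ref{lem:clock}, $\int_{I_l}\theta\le36\lambda$, and $\theta=0$ almost everywhere on the rest of $[0,u_0]$. For $u\in I_l$, the bounds \eqref{eq:h} and $uN/(R^2\lambda)\le1/R$ give
\begin{equation}\label{eq:slice}
|1-u\tilde r(u)|\le O(1/R)+1-\frac u{v_{l+3}+2\lambda}\le O(1/R)+\frac{2\lambda}u+\min\Big\{1,\log\frac{v_{l+3}+2\lambda}{v_l+2\lambda}\Big\}.
\end{equation}
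At most three nonempty $I_l$ have $v_{l+3}>u_0$. For the others, the logarithms telescope to at most $3\log(1+N)$. Using $\int_0^1\theta(u)u^{-1}du\le\Gamma$, we obtain
\begin{equation}\label{eq:low}
\int_0^{u_0}\theta(u)\,|1-u\tilde r(u)|\,du\lesssim\lambda\log R .
\end{equation}

\emph{Step 3: levels above $u_0$.} Let $Q=q_k^{\,j}$ with $k=\lceil2u_0^{-1/2}\rceil$ and $j=\lceil\log_2R\rceil+3$, and define
\[
r=Q\,\tilde r+\frac{1-Q}u,\qquad\text{so that}\qquad1-ur=Q\,(1-u\tilde r).
\]
Since $Q(0)=1$, the function $(1-Q)/u$ is a polynomial. Thus $r$ is a fraction of degree at most $C_1d\sqrt R\log R$, for a constant $C_1$ depending on $\gamma$ only. For $u>u_0$,
\[
|1-ur(u)|\le\Big(\frac{u_0}{4u}\Big)^j\,\frac{3Nu}{u_0}.
\]
The right side is at most $1$, and its integral over $u>u_0$ is at most $\lambda$. As $0\le Q\le1$, the bound \eqref{eq:low} gives $\int_0^1\theta|1-ur|\lesssim\lambda\log R$. Together with the first inequality in \eqref{eq:slice}, the last display also shows that $|ur|\le3$ almost everywhere on $\{\theta>0\}$.

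Finally, take the largest even $R$ with $C_1d\sqrt R\log R\le m$, and let $r_m=r$. Then $m\asymp d\sqrt R\log R$ and $R\asymp\log m$. Hence $u_0\asymp(\log R)^2/m^2$ and $\lambda\log R\asymp\varepsilon_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may suppose that $m\ge16$. Expanding the exponential in Lemma~\ref{lem:level} gives $\mu(P)=\sum_{j\ge0}S_j$, where
\[
S_j=\int_{1>u_1>\dots>u_j>u>0}\chi(u)\prod_{i=1}^j\frac{\theta(u_i)}{u_i}\,du\,du_1\cdots du_j\le\frac{\Gamma^j}{j!}.
\]
Let $J=\lfloor\log_2m\rfloor-1$ and $m_i=\lfloor m/2^{i+1}\rfloor$ for $1\le i\le J$. For $j\le J$, define $\tilde S_j$ by replacing each $1/u_i$ in $S_j$ by $r_{m_i}(u_i)$, and let $\tilde\mu=\sum_{j\le J}\tilde S_j$. Equivalently, $\tilde\mu=F_0(1)$, where
\[
F_J(u)=\int_0^u\chi,\qquad F_{i-1}(u)=\int_0^u\chi+\int_0^u\theta\,r_{m_i}F_i .
\]
This recursion shows that $\tilde\mu$ is a ratio of two means, of degree at most $\sum_im_i+2J+1\le m$. After averaging over the auxiliary uniform variables, we can write $\tilde\mu(P)=\E\hat A/\E\hat B$. Here $\hat A$ and $\hat B$ are bounded statistics of $m$ observations, and $\inf_{\Pg}\E\hat B>0$.

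To compare $\tilde S_j$ with $S_j$, change one factor at a time. When the $i$th factor is changed, use $\int_0^{u_j}\chi\le u_j\le u_i$. That factor then contributes at most $\int_0^1\theta|1-ur_{m_i}|$. Each of the other $j-1$ factors is at most $3\theta(u_l)/u_l$ in absolute value, and their variables remain ordered. By Lemmas~\ref{lem:level} and~\ref{lem:recip},
\[
|\tilde S_j-S_j|\lesssim\frac{(3\Gamma)^{j-1}}{(j-1)!}\sum_{i=1}^j\varepsilon_{m_i}\qquad\text{for }1\le j\le J .
\]
Since $m^3\varepsilon_m$ is increasing, $\varepsilon_{m_i}\le8^{i+2}\varepsilon_m$, and these bounds sum to $O(\varepsilon_m)$. Moreover, $\sum_{j>J}S_j\le8^{-J}e^{8\Gamma}\lesssim m^{-3}$. Therefore
\[
\Delta=\sup_{P\in\Pg}|\tilde\mu(P)-\mu(P)|\lesssim\varepsilon_m .
\]
For $s=\hat Bv^2-2\hat Av$ and $\mu=\mu(P)$, we have
\[
\bar s(v,P)-\bar s(\mu,P)=\E\hat B\,(v-\mu)(v+\mu-2\tilde\mu)\ge\E\hat B\,|v-\mu|\,(|v-\mu|-2\Delta).
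\]
Hence $\rho(s)\le2\Delta$. If $b-a>2\Delta$, the same inequality shows that the true value has an expected advantage bounded away from $0$ in every group, under both $H_a$ and $H_b$. The scores are bounded, so Hoeffding's inequality gives the last claim.
\end{proof}

\end{document}
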